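# Kriging in Finite Precision: The Imaginary Nugget Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel matrix of a densely sampled process is ill-conditioned, and this is a common reason for replacing kriging by an approximation. A condition number, however, does not say what error is actually committed. We determine this error under a probabilistic model of rounding, for any kernel and any design whose kernel matrix has low numerical rank. Rounding errors of standard deviation $\sigma$ act as a nugget effect of imaginary size $i\sigma\sqrt n$. The computed predictor and kriging variance follow an explicit, universal, heavy-tailed law whose parameters are given by kriging with this nugget. At any fixed precision, unapproximated kriging diverges as the sample grows. Adding $\tau$ to the diagonal fails below the sharp threshold $\tau=2\sigma\sqrt n$ and succeeds above it, and the pseudo-inverse gives consistent prediction and variance estimation. For Matérn kernels we find the critical precision, beyond which approximation divides the squared error by a factor of order at least $n$.

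## 1. Introduction

Kriging predicts a spatial process by solving a linear system in the covariance matrix $V_n$ of $n$ observations. Its classical theory takes the entries of $V_n$ to be exact, so that more data can only help. On a computer the entries are rounded, and for a dense design most eigenvalues of $V_n$ may be smaller than the resulting perturbation. The computed predictor is then a different statistic from the one described by the theory.

The conditioning of kriging systems has been studied for decades (Diamond and Armstrong, 1984; Ababou et al., 1994; Schaback, 1995), and recently by Terenin et al. (2022) and Karvonen and Oates (2026). Zhang (2023) proved that the condition number diverges for continuous kernels and evenly distributed sites. He concluded that approximation is necessary, proposed kriging with a truncated pseudo-inverse, and asked how such remedies affect maximum likelihood estimation. Low-precision algorithms have been developed by Maddox et al. (2022) and Poguntke et al. (2026). Quantized kernels admit guarantees when truncation or regularization dominates the quantization error (Achlioptas et al., 2002; Zhang et al., 2019), and smoothed analysis bounds the inverse of a randomly perturbed matrix (Sankar et al., 2006; Aizenman et al., 2017). These results leave the necessity of approximation unproved. Badly wrong weights can still give an accurate predictor, because their errors may lie in directions in which the data have almost no variance.

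We obtain the limiting distribution of the computed predictor, which to our knowledge was not known for any kernel. The result needs neither stationarity nor smoothness, and it does not depend on the distribution of the rounding errors. Within the rounding model, it proves that approximation is necessary, determines how much is needed, and measures the cost of omitting it.

The proof uses random matrix theory. The complex nugget comes from the self-consistent equation of Pastur (1972). The limiting law is related to the matrix Cauchy law of chaotic scattering (Brouwer, 1995), whose off-diagonal marginal was derived for the undeformed Gaussian ensemble by Fyodorov and Nock (2015). Aizenman and Warzel (2015) explained the Cauchy law of diagonal resolvent entries by analyticity, and we use their argument. The predictor is an off-diagonal quantity, and for it we need the distribution of eigenvectors. Normality of eigenvectors has been proved through Dyson Brownian motion (Bourgade and Yau, 2017; Benigni, 2020; Marcinek and Yau, 2022), and directly at the spectral edge by He et al. (2025). In our problem $V_n$ is arbitrarily large relative to the noise, and the data lie mostly in its leading eigenspaces. We therefore need relative accuracy in those directions, which the local law for bounded deformations (Knowles and Yin, 2017) does not supply. We prove a local law with no norm restriction, and deduce eigenvector normality from a short Stein-type identity.

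Section 2 states the limit law and the resulting divergence of kriging. Section 3 treats the two standard approximations and the Matérn family. Section 4 considers likelihood estimation, and Section 5 concludes. All proofs are in the Appendix.

## 2. Limit Law of Rounded Kriging

Let $Y(s)$, $s\in D\subset R^d$, have mean 0 and covariance function $K$. We observe $\mathbf Y=(Y(s_1),\dots,Y(s_n))'$ and predict at $s_0=s$. Write
$$\Sigma=(K(s_i,s_j))_{i,j=0}^n=\begin{pmatrix}K(s,s)&\mathbf k'\\ \mathbf k&V_n\end{pmatrix},$$
and let $\lambda_{n,1}\ge\dots\ge\lambda_{n,n}$ be the eigenvalues of $V_n$. A prime denotes transposition without conjugation, and $\|\cdot\|$ is the Euclidean or operator norm. Fix a constant $\kappa\in(0,1/2)$, which may be arbitrarily small.

We assume that the stored covariances are
$$\begin{pmatrix}\tilde K(s,s)&\tilde{\mathbf k}'\\ \tilde{\mathbf k}&\tilde V_n\end{pmatrix}=\Sigma+\sigma(\Xi+\xi I).\tag{1}$$
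The matrix $\Xi$ is symmetric. Its entries $\Xi_{ij}$, $i\le j$, are independent, have mean 0 and are bounded by $1/\kappa$. For $i<j$ they have variance 1 and third moment 0. The scalar $\xi$ has a fixed Lebesgue density, and $\Xi$, $\xi$ and the process are independent.

Treating rounding errors as independent centered variables is standard (e.g., Higham and Mary, 2019). For rounding to $b$ binary places, $\sigma=2^{-b}/\sqrt{12}$ and the errors are uniform. The term $\xi I$ reflects that a constant variance is rounded only once, so that the diagonal entries share one error; in that case $\Xi_{ii}=0$. Model (1) is exact for rounding with subtractive dither, and is an idealization of deterministic rounding. We let the stored system be solved exactly, so none of the failures below is due to the solver.

For a perturbation $\tau\ge0$ and a data vector $\mathbf y$, the computed predictor and kriging variance are
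$$\tilde Y_\tau=\tilde{\mathbf k}'(\tilde V_n+\tau I)^{-1}\mathbf y,\qquad \tilde S_\tau=\tilde K(s,s)+\tau-\tilde{\mathbf k}'(\tilde V_n+\tau I)^{-1}\tilde{\mathbf k}.$$
The inverse exists almost surely. Unapproximated kriging is the case $\tau=0$. Define the rounding level and the numerical rank by
$$\eta=\sigma\sqrt{n+1},\qquad r(t)=\sum_{j=1}^n\frac{\lambda_{n,j}}{\lambda_{n,j}+t}.$$
We study the regime
$$r(\eta)\le n^{1-\kappa},\qquad 0\le\tau\le(2-\kappa)\eta.\tag{2}$$
Since $r(\eta)\le\operatorname{tr}(V_n)/\eta$, the first condition holds for every bounded kernel and every design when $\sigma\ge n^{-1/2+2\kappa}$ and $n$ is large. For smooth kernels it holds at far higher precision.

Introduce the *complex nugget*
$$\gamma=\tau/2+i\sqrt{\eta^2-\tau^2/4},$$
together with the kriging weights and variance that it gives with the exact covariances,
$$\boldsymbol\alpha_\gamma=(V_n+\gamma I)^{-1}\mathbf k,\qquad S_\gamma=K(s,s)+\gamma-\mathbf k'\boldsymbol\alpha_\gamma .$$
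Then $\operatorname{Im}S_\gamma=(1+\|\boldsymbol\alpha_\gamma\|^2)\operatorname{Im}\gamma$. Put
$$\rho_0=\operatorname{Im}\gamma\,\|(V_n+\gamma I)^{-1}\mathbf y\|,\qquad \rho^2=(1+\|\boldsymbol\alpha_\gamma\|^2)\rho_0^2-(\operatorname{Im}\boldsymbol\alpha_\gamma'\mathbf y)^2 .$$
The Cauchy–Schwarz inequality gives $|\operatorname{Im}\boldsymbol\alpha_\gamma'\mathbf y|\le\|\boldsymbol\alpha_\gamma\|\rho_0$, so that
$$\rho_0^2\le\rho^2\le(1+\|\boldsymbol\alpha_\gamma\|^2)\rho_0^2.\tag{3}$$
Let $Z_1$ and $Z_2$ be independent, with densities $\pi^{-1}(1+t^2)^{-1}$ and $2\pi^{-1}(1+t^2)^{-2}$. Thus $Z_1$ is standard Cauchy, and $\sqrt3Z_2$ is Student's $t$ with three degrees of freedom.

**Theorem 1.** *Define*
$$S^\circ=\operatorname{Re}S_\gamma+Z_1\operatorname{Im}S_\gamma,\qquad Y^\circ=\operatorname{Re}\boldsymbol\alpha_\gamma'\mathbf y+Z_1\operatorname{Im}\boldsymbol\alpha_\gamma'\mathbf y+\rho\,Z_2\sqrt{1+Z_1^2}.$$
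*As $n\to\infty$, the following hold uniformly over all kernels, sites, data $\mathbf y\ne0$, and values of $\sigma$ and $\tau$ that satisfy (2).*

*(a) With the supremum taken over convex Borel sets $\mathcal C\subset R^2$,*
$$\sup_{\mathcal C}\big|P\{(\tilde S_\tau,\tilde Y_\tau)\in\mathcal C\}-P\{(S^\circ,Y^\circ)\in\mathcal C\}\big|\to0.$$

*(b) With $q_\gamma=\mathbf y'(V_n+\gamma I)^{-1}\mathbf y$,*
$$\frac{\mathbf y'(\tilde V_n+\tau I)^{-1}\mathbf y-\operatorname{Re}q_\gamma}{|\operatorname{Im}q_\gamma|}\to Z_1\quad\text{in distribution}.$$

For $\tau=0$ the nugget is $i\eta$. Moreover $|\gamma|=\eta$ throughout (2). A perturbation below $2\eta$ thus only rotates the nugget toward the real axis, and the output remains heavy-tailed.

We call the sites *evenly distributed* if $D$ is the closure of a bounded open set and the conditions of Zhang (2023) hold: the largest diameter of a Voronoi cell tends to 0, and the ratio of the largest to the smallest cell volume stays bounded. In statements about the process we take $\mathbf y=\mathbf Y$.

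**Corollary 1.** *Let $Y$ be Gaussian, let $K$ be continuous with infinitely many positive Karhunen–Loève eigenvalues, and let the sites be evenly distributed. Fix $\sigma>0$. If $0\le\tau\le(2-\kappa)\eta$, then for every $s\in D$,*
$$|\tilde Y_\tau-Y(s)|\to\infty\quad\text{in probability}.$$
*If $\tau=0$, the computed kriging variance is negative with probability tending to $1/2$.*

The common error $\xi$ is used to identify the exact law. The next result shows that fluctuations of order $\rho_0$ persist without it, up to a factor $n^{-\varepsilon}$.

**Proposition 1.** *Suppose instead that $\xi=0$ and that the $\Xi_{ij}$, $i<j$, have densities bounded by $1/\kappa$. Under (2), for $\mathbf y\neq0$ and every $\varepsilon>0$,*
$$\sup_{t\in R}P(|\tilde Y_\tau-t|\le n^{-\varepsilon}\rho_0)\to0.$$

## 3. Approximations for Spatial Prediction

### 3.1 The Perturbation and the Pseudo-inverse

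Both remedies have the form $\tilde{\mathbf k}'f_\tau(\tilde V_n)\mathbf Y$. The perturbation approach uses $f_\tau(x)=(x+\tau)^{-1}$. The pseudo-kriging of Zhang (2023), applied to the stored matrix, uses $f_\tau(x)=x^{-1}1(x>\tau)$. Their errors are controlled by
$$R_\tau(s)=K(s,s)-\mathbf k'(V_n+\tau I)^{-1}\mathbf k=\min_{\mathbf a}\big\{E(Y(s)-\mathbf a'\mathbf Y)^2+\tau\|\mathbf a\|^2\big\}.\tag{4}$$
The minimum is attained at $\boldsymbol\alpha_\tau=(V_n+\tau I)^{-1}\mathbf k$.

**Theorem 2.** *Let $\tau\ge(2+\kappa)\eta$. For either choice of $f_\tau$, with probability tending to 1,*
$$E\big[\{Y(s)-\tilde{\mathbf k}'f_\tau(\tilde V_n)\mathbf Y\}^2\mid\tilde V_n\big]\le C\Big\{R_\tau(s)+\frac1n\sum_{i=1}^nR_\tau(s_i)\Big\},$$
*where $C$ depends only on $\kappa$. The right side tends to 0 if $K$ is continuous, the sites are evenly distributed and $\tau/n\to0$.*

In the setting of Corollary 1, the perturbation $\tau=c\,\sigma\sqrt n$ therefore gives a divergent predictor for every $c<2$ and a consistent one for every $c>2$. With $n=4900$ and 24 binary places, for example, the threshold $2\eta$ is about $2.4\times10^{-6}$. No fixed perturbation suffices as $n$ grows.

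### 3.2 Critical Precision for the Matérn Family

Let $D=[0,1]^d$, and let $Y$ be stationary and Gaussian with spectral density bounded above and below by positive multiples of $(1+\|u\|)^{-2\nu-d}$, where $\nu>0$. Assume that the sites are quasi-uniform: their fill distance and their minimum separation are both of order $n^{-1/d}$. Put
$$\sigma_*=n^{-1/2-2\nu/d},\qquad \epsilon_n=(\sigma/\sqrt n)^{\nu/(2\nu+d)}.$$

**Theorem 3.** *(a) If $\sigma/\sigma_*\to0$, then $\tilde Y_0$ differs by $o_P(n^{-\nu/d})$ from the exact kriging predictor, whose error is $O_P(n^{-\nu/d})$.*

*(b) If $n^\kappa\sigma_*\le\sigma\le1$ and $0\le\tau\le(2-\kappa)\eta$, then*
$$\frac{\tilde Y_\tau-Y(s)}{b_n}\to Z_2\sqrt{1+Z_1^2}\quad\text{in distribution},\qquad b_n^2=(\operatorname{Im}\gamma)^2\sum_{j}\frac{\lambda_{n,j}}{|\lambda_{n,j}+\gamma|^2}\asymp n\,\epsilon_n^2.$$

*(c) For the same range of $\sigma$ and $\tau=3\eta$, both predictors of Theorem 2 have error $O_P(\epsilon_n)$.*

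To leading order, kriging thus needs $(1/2+2\nu/d)\log_2n$ binary places to retain its rate. The loss is abrupt, because $\epsilon_n=n^{-\nu/d}$ at $\sigma=\sigma_*$, whereas the error in (b) carries an extra factor $\sqrt n$. If $\nu\le d/2$, the predictor diverges in the whole range (b).

Integrating out $Z_1$ shows that the limit in (b) has density
$$\frac{2}{\pi^2(1+t^2)}\Big(1+\frac{\operatorname{arsinh}t}{t\sqrt{1+t^2}}\Big).$$
This agrees with equation (23) of Fyodorov and Nock (2015), obtained by supersymmetry for a resolvent entry of the Gaussian orthogonal ensemble.

## 4. Maximum Likelihood Estimation

Suppose that $Y$ has covariance $\theta K$ with $\theta>0$ unknown. In exact arithmetic and for nonsingular $V_n$, the maximum likelihood estimator $\mathbf Y'V_n^{-1}\mathbf Y/n$ is consistent. Its computed version, with or without perturbation, is
$$\tilde\theta_\tau=\mathbf Y'(\tilde V_n+\tau I)^{-1}\mathbf Y/n.$$
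Alternatively, one can maximize the working likelihood of the $n_\tau$ principal components of $\tilde V_n$ whose eigenvalues exceed $\tau$. This gives $\hat\theta_\tau=\mathbf Y'f_\tau(\tilde V_n)\mathbf Y/n_\tau$ with $f_\tau(x)=x^{-1}1(x>\tau)$.

**Theorem 4.** *Let $Y$ be Gaussian, and let $K$, the sites and $\sigma$ be as in Corollary 1. If $\tau\ge0$ and $|\tau/\eta-2|\ge\kappa$, then $\tilde\theta_\tau=O_P(n^{-1/2})$. If $\tau/\sqrt n\to\infty$ and $\tau/n\to0$, then $\hat\theta_\tau\to\theta$ in probability.*

The usual estimator collapses to zero on both sides of the threshold. The pseudo-inverse restores consistency of prediction and estimation together, at any fixed precision.

## 5. Concluding Remarks

Under model (1), approximation is necessary in a strong sense. At fixed precision, more data eventually make the kriging error arbitrarily large, even if the stored system is solved exactly. Yet the rounded matrix retains enough information for consistent inference, and a simple approximation recovers it.

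Our results do not cover the critical windows $\tau\approx2\eta$ and $\sigma\approx\sigma_*$. They also assume a common error variance. This describes fixed-point storage, and floating-point storage when the entries share an exponent. For general floating-point storage we expect a complex nugget that varies from site to site. Deterministic rounding of a stationary kernel on a regular grid repeats the same errors many times and needs a different analysis.

## 6. Appendix

We first prove three lemmas on deformed Wigner matrices, and then the results in the order stated.

Put $N=n+1$ and $W=\Xi/\sqrt N$. Let $A$ be a deterministic real symmetric $N\times N$ matrix with eigenvalues $\vartheta_k$ and orthonormal eigenvectors $u_k$, such that
$$\sum_k|\vartheta_k|(1+\vartheta_k^2)^{-1/2}\le4N^{1-\kappa}.\tag{5}$$
No bound on $\|A\|$ is assumed, and all estimates are uniform in $A$. Set $M=A+W$ and $J=(I+A^2)^{1/2}$.

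We use $z=x+i\delta$ with $|x|\le2-\kappa/2$ and $0\le\delta\le1$. Let $m=m(z)$ be the root of $m^2+zm+1=0$ with positive imaginary part, and let $\omega=z+m=-1/m$. On this domain $\omega$ is Lipschitz and $c\le\operatorname{Im}\omega\le|\omega|\le C$. Define
$$G=(M-z)^{-1},\quad m_N=N^{-1}\operatorname{tr}G,\quad L=A-\omega,\quad\Gamma=L^{-1},\quad Q=J(G-\Gamma)J.$$
Then
$$\|LJ^{-1}\|+\|J\Gamma\|\le C,\qquad\|J\{\Gamma(z)-\Gamma(\tilde z)\}J\|\le C|z-\tilde z|.\tag{6}$$

We write $X\prec\Lambda$ if, for all $\varepsilon,l>0$, $P(|X|>N^\varepsilon\Lambda)\le N^{-l}$ for large $N$. For a matrix, $Q\prec\Lambda$ means $a'Qb\prec\Lambda$ uniformly in deterministic complex unit vectors $a,b$. It is standard that $\|W\|\prec1$, and always $\|W\|\le\sqrt N/\kappa$. Since $AG=I-(W-z)G$, we have $\|JG\|\le CN^{3/2}$ for $\delta\ge1/N$. Such deterministic polynomial bounds allow us to use $\prec$ inside expectations.

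Let $\partial_\Delta$ be the derivative with respect to $W$ in the symmetric direction $\Delta$, extended linearly to complex $\Delta$. Write $\partial_{ij}$ when $\Delta=e_ie_j'+e_je_i'$. We use the cumulant expansion (e.g., He et al., 2025, Lemma 2.1): if $U$ is centered, $|U|\le t_0$, and $c_j(U)$ are its cumulants, then
$$E\,Uf(U)=\sum_{j=1}^k\frac{c_{j+1}(U)}{j!}Ef^{(j)}(U)+O_k\Big(t_0^{k+2}\sup_{|t|\le t_0}|f^{(k+1)}(t)|\Big).\tag{7}$$
A *modification* of $W$ is a matrix obtained by replacing one entry and its mirror image by any real number of modulus at most $1/(\kappa\sqrt N)$.

**Lemma 1.** *For each $\varepsilon>0$ there is $\varepsilon'>0$ such that $Q\prec N^{-\varepsilon'}$ and $m_N-m\prec N^{-\varepsilon'}$, uniformly for $\delta\ge N^{-1+\varepsilon}$. For $\delta=1/N$ we have $Q\prec1$, simultaneously for all $x$ and all modifications of $W$.*

**Proof.** We adapt the moment method of He et al. (2018), keeping the weights $J$ throughout. Let $T=L(G-\Gamma)L$. By (6), bounds on $T$ and on $Q$ are equivalent. From $M-z=L+W+m$,
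$$T=-(W+m)GL=-(W+m)+(W+m)G(W+m).\tag{8}$$
Hence $Q\prec1$ at $\delta=1$.

*Step 1: decreasing $\delta$.* For a real unit vector $b$,
$$\delta\|GJb\|^2=\operatorname{Im}b'JGJb\le C+|b'Qb|.\tag{9}$$
Let $\tilde z=x+i\tilde\delta$ with $\delta/\Lambda\le\tilde\delta\le\delta$. Then $\|G(\tilde z)Jb\|\le\Lambda\|G(z)Jb\|$. The identity $G(\tilde z)-G(z)=(\tilde z-z)G(\tilde z)G(z)$, with (6) and (9), shows that
$$Q(z)\prec1\quad\text{implies}\quad Q(\tilde z)\prec\Lambda.\tag{10}$$

*Step 2: a moment bound.* Assume $Q\prec\Lambda$, where $1\le\Lambda\le(N\delta)^{1/100}$. Then $G$, $GJ$, $GL$ and $T$ are $\prec\Lambda$. The resolvent expansion shows that a modification changes $Q$ by $O_\prec(\Lambda^2N^{-1/2})$, so these bounds also hold for all modifications.

Fix unit vectors $a,b$, and put $q=GLb$ and $\hat q=GLa$. By (9), $\|q\|^2$, $\|\hat q\|^2$ and $\|Ga\|^2$ are $\prec\Lambda/\delta$, and $G^2\prec\Lambda/\delta$. By (8),
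$$F:=a'(W+m_N)q=-a'Tb+(m_N-m)a'q.$$
We claim that $F\prec\Psi:=(N\delta)^{-1/8}$. We have $\partial_\Delta q=-G\Delta q$ and
$$\partial_\Delta F=\hat q'\Delta q-N^{-1}\operatorname{tr}(G^2\Delta)\,a'q-(m_N-m)a'G\Delta q.\tag{11}$$
Repeated differentiation gives, for $k\ge1$,
$$|\partial_{ij}^kq_j|\prec\Lambda^k(|q_i|+|q_j|),\qquad|\partial_{ij}^kF|\prec\Lambda^{3k}.$$
With $\Phi=F^{l-1}\bar F^{\,l}$, apply (7) to each $W_{ij}$ in
$$E|F|^{2l}=\sum_{i,j}E\,W_{ij}a_iq_j\Phi+E\,m_Na'q\,\Phi.$$

If the diagonal variances were $2/N$, the first-order terms would be
$$N^{-1}\sum_{i,j}E\,a_i\partial_{ij}(q_j\Phi)=-E\,m_Na'q\,\Phi-N^{-1}E\,a'Gq\,\Phi+N^{-1}E\,\partial_{aq'+qa'}\Phi.$$
The first term on the right cancels. In the second, $N^{-1}a'Gq\prec\Lambda/(N\delta)\le\Psi$. For $\Delta=aq'+qa'$ or its conjugate, (11) gives $N^{-1}\partial_\Delta F\prec\Lambda^3/(N\delta)\le\Psi^2$. The third term is therefore $O_\prec(\Psi^2E|F|^{2l-2})$. Correcting the diagonal variances adds terms containing $|F|^{2l-1}$ or $|F|^{2l-2}$, with coefficient $\prec N^{-1}\Lambda^3\|q\|\prec\Psi^2$.

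Consider a term of order $k\ge2$ in which $j_0\le k$ of the factors of $\Phi$ are differentiated. It is bounded by $|F|^{2l-1-j_0}$ times
$$N^{-(k+1)/2}\Lambda^{3k}\sum_{i,j}|a_i|(|q_i|+|q_j|)\prec\Lambda^{3k+1}(N\delta)^{-(k-1)/2}\le\Psi^{k+1}\le\Psi^{j_0+1}.$$
If the expansion is taken far enough, the bounds for modifications make the remainder $O(\Psi^{2l})$. Thus
$$E|F|^{2l}\prec\sum_{j=1}^{2l}\Psi^jE|F|^{2l-j}.$$
Young's and Markov's inequalities give $F\prec\Psi$.

*Step 3: stability.* We have shown that $T-(m_N-m)GL\prec\Psi$, and hence $G-\Gamma-(m_N-m)\Gamma G\prec\Psi$. Take the normalized trace in the basis $(u_k)$. Since $|(\vartheta_k-\omega)^{-1}-m|\le C|\vartheta_k|(1+\vartheta_k^2)^{-1/2}$, condition (5) gives
$$(m_N-m)(1-m\,m_N)\prec\Psi+\Lambda^2N^{-\kappa}.$$
Now $|1-m\,m_N|=|m|\,|\omega+m_N|\ge c$, because $\operatorname{Im}m_N>0$. Therefore $m_N-m$ and $Q$ are $\prec\Lambda\Psi+\Lambda^3N^{-\kappa}$.

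Take $\Lambda=N^{\min(\varepsilon,\kappa)/100}$. For $\delta\ge N^{-1+\varepsilon}$ the last bound is $O(N^{-\varepsilon'})$ with $\varepsilon'=\min(\varepsilon,\kappa)/10$. Starting at $\delta=1$ and alternating (10) with Steps 2 and 3 a bounded number of times proves the first assertion.

One more use of (10) gives $Q\prec N^\varepsilon$ at $\delta=1/N$ for every $\varepsilon$, that is, $Q\prec1$. Since $Q$ is $CN^3$-Lipschitz in $x$, a union bound over a fine grid makes this simultaneous in $x$. Modifications are handled as in Step 2. ∎

Now let $|x_0|\le2-\kappa$ and $\omega_0=\omega(x_0)=x_0/2+i(1-x_0^2/4)^{1/2}$. Set
$$B=(A^2-x_0A+I)^{-1}=\operatorname{Im}\Gamma(x_0)/\operatorname{Im}\omega_0,$$
so that $cJ^{-2}\le B\le CJ^{-2}$. Fix a smooth, compactly supported probability density $p_0$, and put $p(x)=\sqrt Np_0(\sqrt N(x-x_0))$. Let $p^*$ be the convolution of $p$ with the Cauchy density of scale $\delta_*=N^{-3/4}$. By scaling,
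$$\|p^*-p\|_1\to0,\qquad\|p^*-p\|_\infty=o(\sqrt N).\tag{12}$$

**Lemma 2.** *Let $x$ have density $p$ and be independent of $W$. Uniformly in deterministic real $v\ne0$,*
$$f(x):=\frac{v'G(x)v-\operatorname{Re}v'\Gamma(x_0)v}{\operatorname{Im}v'\Gamma(x_0)v}\to Z_1\quad\text{in distribution}.$$

**Proof.** This is the argument of Aizenman and Warzel (2015). For $t>0$, the function $e^{itf}$ is bounded and analytic in the upper half-plane. The Poisson formula gives
$$\int p^*(x)e^{itf(x)}dx=\int p(x)e^{itf(x+i\delta_*)}dx.$$
The denominator of $f$ is at least $c\|J^{-1}v\|^2$. By Lemma 1 and (6), $f(x+i\delta_*)\to i$ in probability, uniformly on the support of $p$. With (12), this yields $Ee^{itf(x)}\to e^{-t}$. ∎

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. Fix also $\varepsilon>0$, small enough in terms of $\kappa$. For a simple eigenvalue $\mu$ of $M$, let $\psi$ be a unit eigenvector and let $H$ be the pseudo-inverse of $M-\mu$. Give $\mu$ the weight
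$$h=N^{-1}p(\mu)\,\chi(N^{-2-2\varepsilon}\operatorname{tr}H^2),$$
and give multiple eigenvalues weight 0. For an even function $f$ of $\psi$, write $\langle f\rangle=E\sum_\mu hf$.

**Lemma 3.** *We have $\langle1\rangle\le\pi^{-1}\operatorname{Im}\omega_0+o(1)$. If $v$ is real and deterministic with $v'Bv=1$, and $X=\sqrt Nv'\psi$, then for each $l\ge1$, uniformly in $v$,*
$$\langle X^{2l}\rangle=(2l-1)\langle X^{2l-2}\rangle+o(1).$$

**Proof.** By Lemma 1 at $\delta=N^{-1/2}$, the number of eigenvalues in the support of $p$ is $\prec\sqrt N$ and has mean $O(\sqrt N)$. By (12) and Lemma 1,
$$\langle1\rangle\le N^{-1}E\operatorname{tr}p^*(M)+o(1)=\frac1\pi\int p(x)E\operatorname{Im}m_N(x+i\delta_*)\,dx+o(1)=\frac{\operatorname{Im}\omega_0}\pi+o(1).$$

*Step 1: bounds on the support of $h$.* There $\|H\|\le\sqrt2N^{1+\varepsilon}$. For deterministic real $a,b$ of bounded norm, we claim that
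$$\sqrt Na'J\psi\prec1,\qquad N^{1-j}a'JH^jb\prec N^{j\varepsilon}\ \ (j\ge1),\qquad N^{-j}\operatorname{tr}H^j=O(N^{j\varepsilon})\ \ (j\ge2).\tag{13}$$
The last bound follows from the cutoff. For the others, take $G=G(\mu+i/N)$. The spectral theorem gives
$$N\psi\psi'\le\operatorname{Im}G,\qquad|H-G|\le3N^\varepsilon\operatorname{Im}G,\qquad H^2\le9N^{1+2\varepsilon}\operatorname{Im}G.$$
Lemma 1 and (9) give $J(\operatorname{Im}G)J\prec1$ and $JG\prec1$. The Cauchy–Schwarz inequality then proves (13), simultaneously for all $\mu$ and all modifications. On the support of $h$, the norms $\|J\psi\|$ and $\|JH\|$ also have deterministic polynomial bounds.

First-order perturbation theory gives
$$\partial_\Delta\mu=\psi'\Delta\psi,\qquad\partial_\Delta\psi=-H\Delta\psi,\qquad\partial_\Delta H=-H(\Delta-\psi'\Delta\psi)H+H^2\Delta\psi\psi'+\psi\psi'\Delta H^2.$$
Let $\Delta=ab'+ba'$ with $a,b$ deterministic and bounded. Then the derivatives of $N\mu$ and of the quantities in (13) are polynomials, with bounded coefficients, in quantities of the form (13).

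Put $\varphi=hX^{2l-1}$. It follows that $\sqrt N\varphi$, $\sqrt N\psi_i$, $\sqrt N(A\psi)_i$ and their first three derivatives in such directions are $\prec N^{C\varepsilon}$, where $C$ is an absolute constant. Because of the cutoff, the sums over $\mu$ below are smooth functions of $W$.

*Step 2: an identity.* Let $\zeta=Bv$ and $w=(M-\mu)\zeta$. Then $\|J^{-1}v\|+\|J\zeta\|\le C$, $v'\zeta=1$ and $\psi'w=0$. Since $\psi'W=\psi'(\mu-A)$, we have $\psi'Ww=-\psi'Aw$. Equivalently,
$$\psi'Ww+(A\psi)'W\zeta+\psi'A(A-\mu)\zeta=0.\tag{14}$$
Multiply by $\sqrt N\varphi$ and sum over $\mu$. The first two terms become $\sum_{i,j}W_{ij}\Theta_{ij}$, where
$$\Theta_{ij}=\sum_\mu\sqrt N\varphi\,\{\psi_iw_j+(A\psi)_i\zeta_j\}.$$
For $k\le3$, Step 1 gives
$$|\partial_{ij}^k\Theta_{ij}|\prec N^{C\varepsilon}\{|(M\zeta)_j|+|\zeta_i|+|\zeta_j|\},$$
also when the left side is evaluated at a modification of the entry $(i,j)$. Since $\|M\zeta\|\prec1$, the terms in braces sum to $O_\prec(N^{3/2})$ over all $i,j$, and to $O_\prec(N^{1/2})$ over $i=j$. Off the diagonal the third cumulants vanish, so (7) has remainder of order $N^{-2}\sup|\partial_{ij}^3\Theta_{ij}|$. Each diagonal term is of order $N^{-1}\sup|\partial_{ii}\Theta_{ii}|$. Hence
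$$E\sum_{i,j}W_{ij}\Theta_{ij}=N^{-1}E\sum_{i,j}\partial_{ij}\Theta_{ij}+O(N^{-1/2+C\varepsilon}).\tag{15}$$

*Step 3: the first part of $\Theta_{ij}$.* Direct computation gives
$$\sum_{i,j}(\partial_{ij}\psi_i)w_j=-\psi'w\operatorname{tr}H-\psi'Hw=0,\qquad\sum_{i,j}\psi_i\partial_{ij}w_j=(N-1)\psi'\zeta.$$
Furthermore, $\sum_{i,j}\psi_iw_j\partial_{ij}$ is the derivative in the direction $\psi w'+w\psi'$. This matrix is the commutator of $M$ with the antisymmetric matrix $\zeta\psi'-\psi\zeta'$. It is therefore tangent to an orthogonal conjugation of $M$, and the derivative of $h$ vanishes. The derivative of $\psi$ is $-Hw=-\zeta+\psi\psi'\zeta$. Consequently
$$N^{-1/2}\sum_{i,j}\partial_{ij}(\varphi\psi_iw_j)=h\big\{X^{2l-1}\sqrt N\psi'\zeta-(2l-1)X^{2l-2}+O_\prec(N^{-1})\big\}.$$

*Step 4: the second part of $\Theta_{ij}$.* Here
$$N^{-1/2}\sum_{i,j}\partial_{ij}\{\varphi(A\psi)_i\zeta_j\}=N^{-1/2}\big\{-\varphi\,\psi'\zeta\operatorname{tr}(AH)-\varphi\,\psi'AH\zeta+\partial_{A\psi\zeta'+\zeta\psi'A}\varphi\big\}.$$
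Write $A=\sum_k\vartheta_k(1+\vartheta_k^2)^{-1/2}u_ku_k'J$. By (5) and (13), $\operatorname{tr}(AH)\prec N^{1-\kappa+\varepsilon}$, and $A\psi=\sum_kt_ku_k$ with $\sum_k|t_k|\prec N^{1/2-\kappa}$. Apply Step 1 to $u_k'H\zeta$ and to the directions $u_k\zeta'+\zeta u_k'$. The last display is then $O_\prec(N^{-1/2-\kappa+C\varepsilon})$, and its sum over $\mu$ is $O_\prec(N^{-\kappa+C\varepsilon})$.

For small $\varepsilon$, (14), (15) and Steps 3 and 4 yield
$$\big\langle X^{2l-1}\sqrt N\,\psi'(I+A^2-\mu A)\zeta\big\rangle=(2l-1)\langle X^{2l-2}\rangle+o(1).$$
Finally, $\sqrt N\psi'(I+A^2-\mu A)\zeta=X+(x_0-\mu)\sqrt N\psi'A\zeta=X+O_\prec(N^{-1/2})$. ∎

**Proof of Theorem 1.** It suffices to treat an arbitrary sequence of configurations satisfying (2). By approximation in total variation, we may assume that $-\xi$ has a smooth, compactly supported density $p_0$. Let $x_0=-\tau/\eta$ and $x=x_0-\xi/\sqrt N$. Then $x$ has density $p$, $\eta\omega_0=-\bar\gamma$, and the matrix (1) plus $\tau I$ equals $\eta(\Sigma/\eta+W-x)$. Define
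$$Z_{1n}=\frac{\tilde S_\tau-\operatorname{Re}S_\gamma}{\operatorname{Im}S_\gamma},\qquad Z_{2n}=\frac{\tilde Y_\tau-\operatorname{Re}\boldsymbol\alpha_\gamma'\mathbf y-Z_{1n}\operatorname{Im}\boldsymbol\alpha_\gamma'\mathbf y}{\rho\sqrt{1+Z_{1n}^2}}.$$
We show that $(Z_{1n},Z_{2n})\to(Z_1,Z_2)$ in distribution.

*Step 1: kriging as an eigenvector problem.* For real $t$, let
$$A_t=\eta^{-1}\{\Sigma-(\operatorname{Re}S_\gamma+t\operatorname{Im}S_\gamma)e_0e_0'\}.$$
The eigenvalues of $A_t$ interlace those of $V_n/\eta$. The sum in (5) is thus at most $\sqrt2\,r(\eta)+2$, and the lemmas apply uniformly in $t$.

Let $\tilde{\boldsymbol\alpha}=(\tilde V_n+\tau I)^{-1}\tilde{\mathbf k}$. When $t=Z_{1n}$, the kriging equations say that $x$ is an eigenvalue of $A_t+W$, with unit eigenvector $\psi$ proportional to $(1,-\tilde{\boldsymbol\alpha}')'$.

With $w_\gamma=(1,-\boldsymbol\alpha_\gamma')'$, block inversion gives
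$$(\eta A_t+\gamma I)^{-1}=\begin{pmatrix}0&0\\0&(V_n+\gamma I)^{-1}\end{pmatrix}+\frac{w_\gamma w_\gamma'}{(i-t)\operatorname{Im}S_\gamma}.\tag{16}$$
The matrix $B=B_t$ is $-\eta^2/\operatorname{Im}\gamma$ times the imaginary part of (16). Put $v_t=(\operatorname{Re}\boldsymbol\alpha_\gamma'\mathbf y+t\operatorname{Im}\boldsymbol\alpha_\gamma'\mathbf y,\ \mathbf y')'$. Then $v_t'w_\gamma=(t-i)\operatorname{Im}\boldsymbol\alpha_\gamma'\mathbf y$, and so
$$e_0'B_te_0=\frac{\eta^2}{(1+t^2)\operatorname{Im}\gamma\operatorname{Im}S_\gamma},\qquad e_0'B_tv_t=0,\qquad v_t'B_tv_t=\frac{\eta^2\rho^2}{\operatorname{Im}\gamma\operatorname{Im}S_\gamma}.$$
For a unit eigenvector $\psi$ of $A_t+W$, set
$$X_1=\sqrt N\psi_0/(e_0'B_te_0)^{1/2},\qquad X_2=-\sqrt Nv_t'\psi/(v_t'B_tv_t)^{1/2}.$$
For the kriging eigenvector, $X_2/X_1=Z_{2n}$.

Apply Lemma 3 to all unit linear combinations of $X_1$ and $X_2$. Under $\langle\cdot\rangle_t$, their joint moments of even total degree equal $\langle1\rangle_t$ times those of independent standard normal variables $g_1,g_2$, up to $o(1)$. For a bounded continuous $f$, the function $x_1^2f(x_2/x_1)$, taken to be 0 at $x_1=0$, is continuous, even and of quadratic growth. The method of moments gives
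$$\langle X_1^2f(X_2/X_1)\rangle_t=\langle1\rangle_t\,E\{g_1^2f(g_2/g_1)\}+o(1)=\langle1\rangle_t\,Ef(Z_2)+o(1).\tag{17}$$

*Step 2: the cutoff is inactive.* Let $M_0=A_0+W$, and let $\chi_n$ be the cutoff factor of the eigenvalue $x$ of $A_{Z_{1n}}+W$. The latter matrix is a rank-one perturbation of $M_0$, and almost surely $x$ is not an eigenvalue of $M_0$. By interlacing, $x$ is simple and $\operatorname{tr}H^2\le\operatorname{tr}(M_0-x)^{-2}$.

The density of $x$ is $O(\sqrt N)$, and $M_0$ has $O_\prec(\sqrt N)$ eigenvalues within $1/N$ of its support. With probability tending to 1, the distance from $x$ to the spectrum of $M_0$ is therefore at least $N^{-1-\varepsilon/2}$. On that event, Lemma 1 for $M_0$ gives
$$\operatorname{tr}(M_0-x)^{-2}\le2N^{2+\varepsilon}\operatorname{Im}m_N(x+i/N)\prec N^{2+\varepsilon}.$$
Thus $P(\chi_n=1)\to1$.

*Step 3: change of variables.* This step is a form of spectral averaging (Simon and Wolff, 1986). For fixed $W$, the Schur complement $\tilde S_\tau/\eta$ is a rational function of $x$ with derivative $-1-\|\tilde{\boldsymbol\alpha}\|^2=-\psi_0^{-2}$. On each monotone branch of $t=Z_{1n}(x)$,
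$$\Big|\frac{dx}{dt}\Big|=\frac{\psi_0^2\operatorname{Im}S_\gamma}{\eta}=\frac{X_1^2}{N(1+t^2)\operatorname{Im}\omega_0}.$$
Distinct solutions of $Z_{1n}(x)=t$ are distinct eigenvalues of $A_t+W$. Let $f\ge0$ be bounded and continuous on $R^2$, with compact support in its first argument. Then
$$E\{\chi_nf(Z_{1n},Z_{2n})\}\le\int\frac{\langle X_1^2f(t,X_2/X_1)\rangle_t}{(1+t^2)\operatorname{Im}\omega_0}\,dt.$$
By Lemma 3 the integrand is uniformly bounded. Using (17), the bound on $\langle1\rangle_t$ and Step 2, we obtain
$$\limsup_nEf(Z_{1n},Z_{2n})\le Ef(Z_1,Z_2).\tag{18}$$

*Step 4: conclusion.* For $A=A_0$, we have $e_0'G(x)e_0=\eta/(Z_{1n}\operatorname{Im}S_\gamma)$ and $e_0'\Gamma(x_0)e_0=i\eta/\operatorname{Im}S_\gamma$. By Lemma 2, $1/Z_{1n}$ is asymptotically Cauchy, so $Z_{1n}$ is tight. Inequality (18) now shows that $Z_{2n}$ is tight. It also shows that every subsequential limit is dominated by the law of $(Z_1,Z_2)$. Both are probability measures, so they coincide.

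Hence $(Z_{1n},Z_{2n}\sqrt{1+Z_{1n}^2})$ converges weakly to an absolutely continuous law. Such convergence is uniform over convex Borel sets (Ranga Rao, 1962). Since $(\tilde S_\tau,\tilde Y_\tau)$ is an invertible affine image of this vector, (a) follows.

For (b), take $v=(0,\mathbf y')'$ and $A=A_t$. For fixed $n$, as $t\to\infty$, block inversion gives $v'G(x)v\to\eta\,\mathbf y'(\tilde V_n+\tau I)^{-1}\mathbf y$ almost surely, and $v'\Gamma(x_0)v\to\eta\bar q_\gamma$. Lemma 2 is uniform in $t$, so (b) follows. ∎

**Proof of Corollary 1.** We have $r(\eta)=O(\sqrt n)$, so Theorem 1 applies. Let $D_i$ be the Voronoi cells. The matrix with entries $(|D_i||D_j|)^{1/2}K(s_i,s_j)$ has the same nonzero eigenvalues as the integral operator whose kernel equals $K(s_i,s_j)$ on $D_i\times D_j$. This kernel converges uniformly to $K$, so the $j$th eigenvalue converges to the $j$th Karhunen–Loève eigenvalue. Since $|D_i|\le C/n$ and $\operatorname{tr}V_n\le Cn$,
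$$\liminf_n\lambda_{n,j}/n>0\ \text{ for each }j,\qquad\lambda_{n,j}\le Cn/j.\tag{19}$$
Expanding $\mathbf Y$ in its principal components gives
$$\rho_0^2=(\operatorname{Im}\gamma)^2\sum_j\frac{\lambda_{n,j}}{|\lambda_{n,j}+\gamma|^2}\,g_j^2,\tag{20}$$
with independent standard normal $g_j$. For any fixed $j_0$ and large $n$, (19) shows that this is at least $c\sigma^2\sum_{j\le j_0}jg_j^2$, where $c$ does not depend on $j_0$. By (3), $\rho\to\infty$ in probability.

Given the process, $Y^\circ$ has density at most $2/(\pi\rho)$. Theorem 1(a) is uniform in $\mathbf y$, so the divergence follows. For $\tau=0$ we have $0\le\operatorname{Re}S_\gamma\le K(s,s)$ and $\operatorname{Im}S_\gamma\ge\eta\to\infty$. Hence $P(S^\circ<0)\to1/2$. ∎

**Proof of Proposition 1.** Lemma 1 does not involve $\xi$. Apply it to $A_t$ and $v=(0,\mathbf y')'$ at $z=x_0+i\delta$, $\delta=N^{-1+\varepsilon}$, where we may assume $\varepsilon<1$. Let $t\to\infty$ as in the proof of Theorem 1(b). With probability tending to 1,
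$$\eta^2\|(\tilde V_n+\tau I)^{-1}\mathbf y\|^2\ge\delta^{-1}\operatorname{Im}\mathbf y'(\tilde V_n/\eta-z)^{-1}\mathbf y\ge cN^{1-\varepsilon}\rho_0^2.$$
Given $\tilde V_n$, the predictor is thus an affine function of $\Xi_{01},\dots,\Xi_{0n}$ whose coefficient vector has norm at least $cN^{-\varepsilon/2}\rho_0$. A unit linear combination of independent variables with densities bounded by $1/\kappa$ has density at most $\sqrt2/\kappa$ (Rudelson and Vershynin, 2015, Theorem 1.2). The probability in question is therefore $O(N^{-\varepsilon/2})+o(1)$. ∎

**Proof of Theorem 2.** Let $\Delta=\tilde V_n-V_n$. A symmetric $n\times n$ matrix with independent, centered, uniformly bounded entries and unit off-diagonal variances has norm $(2+o_P(1))\sqrt n$ (Füredi and Komlós, 1981). With probability tending to 1, therefore, $\|\Delta\|\le(2+\kappa/2)\eta\le(1-c)\tau$. On this event,
$$c(V_n+\tau I)\le\tilde V_n+\tau I.\tag{21}$$
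For both choices of $f_\tau$ and all $x>-\tau$,
$$0\le(x+\tau)f_\tau(x)\le2,\qquad(x+\tau)|1-xf_\tau(x)|\le2\tau.\tag{22}$$
With $F=f_\tau(\tilde V_n)$, we have
$$F\mathbf k-\boldsymbol\alpha_\tau=(F\tilde V_n-I)\boldsymbol\alpha_\tau+F(\tau I-\Delta)\boldsymbol\alpha_\tau.$$
By (21) and (22), $\|V_n^{1/2}(F\mathbf k-\boldsymbol\alpha_\tau)\|^2\le C\tau\|\boldsymbol\alpha_\tau\|^2$. In view of (4), the weights $F\mathbf k$ have mean squared error at most $CR_\tau(s)$.

The vector $\tilde{\mathbf k}-\mathbf k$ is centered and independent of $\tilde V_n$ and of the process. It adds
$$\sigma^2\operatorname{tr}(V_nF^2)\le C\sigma^2r(\tau)/\tau\le C\tau r(\tau)/n$$
to the mean squared error. The bound follows from the identity
$$\sum_iR_\tau(s_i)=\operatorname{tr}\{V_n-V_n(V_n+\tau I)^{-1}V_n\}=\tau r(\tau).\tag{23}$$

For evenly distributed sites and large $n$, each ball of fixed radius $\ell$ centered in $D$ contains at least $c_\ell n$ sites. Give these sites equal weights in (4). Letting $n\to\infty$ and then $\ell\to0$ shows that $\sup_sR_\tau(s)\to0$ when $\tau/n\to0$. ∎

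**Proof of Theorem 3.** Put $\beta=1+2\nu/d$. We need the following estimates, for which we give short proofs; the upper eigenvalue bound is also in Tang et al. (2021):
$$\sup_sR_t(s)\le C(t/n)^{1-1/\beta}\ \ (t\ge n^{1-\beta}),\qquad\lambda_{n,j}\asymp nj^{-\beta}\ \ (1\le j\le n).\tag{24}$$

Take a cube in $D$ that contains $s$ and has side $\ell\ge C_0n^{-1/d}$, with $C_0$ large. By quasi-uniformity, every polynomial $f$ of degree at most $\lfloor\nu\rfloor$ satisfies $\sum f(s_i)^2\ge cn\ell^df(s)^2$, where the sum is over the sites in the cube. Least squares therefore gives weights on these sites that reproduce such polynomials at $s$, with $\|\mathbf a\|^2\le C/(n\ell^d)$ and $\sum|a_i|\le C$. By Taylor's theorem,
$$\Big|e^{iu's}-\sum_ja_je^{iu's_j}\Big|\le C\min\{1,(\ell\|u\|)^{\lfloor\nu\rfloor+1}\}.$$
Integrating the square against the spectral density gives a mean squared error of at most $C\ell^{2\nu}$. The choice $\ell=C_0(t/n)^{1/(2\nu+d)}$ in (4) proves the first part of (24), which is trivial if this $\ell$ exceeds 1.

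By (23), and because $r(t)\le n$, we get $r(t)\le C(n/t)^{1/\beta}$ for all $t>0$. Since $r(\lambda_{n,j})\ge j/2$, the upper eigenvalue bound follows.

For the lower bound, choose $j$ disjoint balls of radius $\ell=cj^{-1/d}$, centered at sites, such that the concentric balls of half the radius each contain at least $c'n/j$ sites. Place on each ball a rescaled copy of a smooth bump that equals 1 on the smaller ball. A combination $f$ of these bumps with unit coefficient vector has $\sum_if(s_i)^2\ge c'n/j$. Its squared $H^{\nu+d/2}(R^d)$ norm is at most $C\ell^{-2\nu}$, by scaling and interpolation between integer orders. This norm is equivalent to that of the reproducing kernel Hilbert space, on which the form $\sum_if(s_i)^2$ has nonzero eigenvalues $\lambda_{n,j}$. The minimax principle completes (24).

(a) Here $\eta=o(\lambda_{n,n})$. Let $\boldsymbol\alpha=V_n^{-1}\mathbf k$ and $t=n^{1-\beta}$. By (4) and (24), the exact kriging variance is at most $R_t(s)\le Cn^{1-\beta}$, and $\|\boldsymbol\alpha\|^2\le C\|\boldsymbol\alpha_t\|^2\le CR_t(s)/t\le C$. The computed weights satisfy
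$$\tilde{\boldsymbol\alpha}-\boldsymbol\alpha=\tilde V_n^{-1}\{\tilde{\mathbf k}-\mathbf k-(\tilde V_n-V_n)\boldsymbol\alpha\}.$$
Thus $\|V_n^{1/2}(\tilde{\boldsymbol\alpha}-\boldsymbol\alpha)\|^2=O_P(\eta^2/\lambda_{n,n})=o_P(n^{1-\beta})$, which proves (a).

(b) Let $j_*=(n/\eta)^{1/\beta}$. Then $j_*\to\infty$ and $r(\eta)\le Cj_*\le Cn^{1-\kappa/\beta}$, so Theorem 1 applies with a smaller $\kappa$. Since $\operatorname{Re}\gamma\ge0$ and $|\gamma|=\eta$,
$$(\lambda+\eta)^2/2\le|\lambda+\gamma|^2\le(\lambda+\eta)^2\qquad(\lambda\ge0).\tag{25}$$
By (24), $b_n^2\asymp\eta j_*\asymp n\epsilon_n^2$. Each coefficient in (20) is at most $\eta=o(b_n^2)$, so $\rho_0/b_n\to1$ in probability. Also
$$\|\boldsymbol\alpha_\gamma\|^2\le2\|\boldsymbol\alpha_\eta\|^2\le2R_\eta(s)/\eta\le Cj_*/n\to0.$$
By (3), $\rho/b_n\to1$ in probability. In the eigenbasis of $V_n$, (25) also gives
$$E|Y(s)-\boldsymbol\alpha_\gamma'\mathbf Y|^2\le2E(Y(s)-\boldsymbol\alpha_\eta'\mathbf Y)^2\le2R_\eta(s)=O(\epsilon_n^2).$$
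Hence $\{Y^\circ-Y(s)\}/b_n=Z_2\sqrt{1+Z_1^2}+o_P(1)$. Applying Theorem 1(a) conditionally on the process proves (b).

(c) This follows from Theorem 2 and (24). ∎

**Proof of Theorem 4.** The nonnegative variable $\mathbf Y'(V_n+\eta I)^{-1}\mathbf Y$ has mean $\theta r(\eta)=O(\sqrt n)$. If $\tau\le(2-\kappa)\eta$, then (25) shows that $|q_\gamma|$ is at most $\sqrt2$ times this variable, and Theorem 1(b) gives $n\tilde\theta_\tau=O_P(\sqrt n)$. If $\tau\ge(2+\kappa)\eta$, the same conclusion follows from (21).

For the second assertion, $\|\tilde V_n-V_n\|=O_P(\eta)=o_P(\tau)$. By (19) and Weyl's inequality, $n_\tau\to\infty$ in probability. Let $U$ contain the retained eigenvectors of $\tilde V_n$, each divided by the square root of its eigenvalue. Then $\hat\theta_\tau=\|U'\mathbf Y\|^2/n_\tau$. Given $\tilde V_n$, the vector $U'\mathbf Y$ is Gaussian with covariance $\theta\{I-U'(\tilde V_n-V_n)U\}$, and $\|U\|^2\le1/\tau$. Therefore $\hat\theta_\tau=\theta\{1+o_P(1)\}\chi^2_{n_\tau}/n_\tau\to\theta$ in probability. ∎
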